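# Constraint Reduction in Nearly Input-Sparsity Time for Randomly Perturbed Linear Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constraint-reduced interior-point methods build each search direction from a few constraints, but they still evaluate all constraints at every iteration. We show how to avoid this. Consider a bounded linear program in inequality form, with $m$ variables, $n$ constraints, $Z$ nonzero coefficients and a known interior point. Suppose that each nonzero coefficient carries independent Gaussian noise of relative size $\sigma\le1$. Then, for every sparsity pattern, a randomized constraint-reduced algorithm finds a feasible $\varepsilon$-optimal point, with high probability, in $\tilde O(ZL/\sigma+m^8L^5/\sigma^3)$ arithmetic operations. Here $L$ is logarithmic in $1/\varepsilon$ and in the size parameters of the problem. For constant $\sigma$ and sufficiently imbalanced problems, this is the cost of reading the data, up to logarithmic factors. In contrast, methods that scan the constraints sequentially with memory polynomial in $m$ need nearly $m^{1/3}$ scans on such problems. The analysis rests on a quantitative notion of rank degeneracy. It also yields a bound for unperturbed problems with nonnegative variables, when a small componentwise backward error is allowed.

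**Key words:** linear optimization, constraint reduction, rank degeneracy, smoothed analysis, input-sparsity time

**AMS Subject Classification:** 90C05; 90C06; 90C51; 68Q25

## 1 Introduction

A linear program in inequality form is "imbalanced" when its number $n$ of constraints far exceeds its number $m$ of variables. Constraint-reduced interior-point methods [TAW06, WNTO12] exploit this by computing each direction from a small working set. When the constraint matrix is sparse, the working set often fails to span $\mathbb R^m$. Winternitz, Tits and Absil [WTA14] call this *rank degeneracy*, and show that regularization or "kernel" steps preserve convergence in its presence. They give no bound on the total work.

The aim of constraint reduction is that redundant constraints should cost almost nothing. If the matrix has $Z$ nonzero entries, the best one can hope for is about $Z$ operations, plus a term that does not depend on $n$. Such "input-sparsity" bounds are known for least squares [CW17] and for network flow problems [BLL+21]. For general sparsity patterns and high accuracy, the best published bounds known to us for very imbalanced linear programs are $\sqrt m\,Z+m^{2.5}$ [LS15] and $mn+m^{2.5}$ [BLSS20, BLL+21], up to logarithmic factors. When each constraint has at most $\sqrt m$ nonzeros, both exceed $Z$ by a factor of at least $\sqrt m$.

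In this paper, we reach input-sparsity time under the *zero-preserving* perturbations proposed by Spielman and Teng [ST04], when these have constant relative size. Such perturbations leave the sparsity pattern untouched, and with it all structural rank degeneracy. Even at constant size, they do not prevent exponential behavior of the simplex method [BBHK25]. Our results are as follows. The first two assume a bounded feasible set, a known interior point and real arithmetic, and hold with high probability.

* With Gaussian noise of relative size $\sigma$, a feasible $\varepsilon$-optimal point is found in $\tilde O(ZL/\sigma+m^8L^5/\sigma^3)$ operations, where $L$ is the logarithmic quantity (5) (Theorem 4.7). The leading term improves on $\sqrt m\,Z$ whenever $\sigma\gg m^{-1/2}$. The same bound holds for an arbitrary unperturbed matrix if the right-hand side carries noise of a suitable size.
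* For every unperturbed problem with nonnegative variables, an $\varepsilon$-optimal point with componentwise backward error $\eta$ is found in $\tilde O(ZL/\eta+m^8L^5/\eta^3)$ operations (Corollary 4.8).
* For every $\sigma\le 1$, algorithms that scan the constraints sequentially and retain $m^{O(1)}$ bits need $\Omega((m/\log m)^{1/3})$ scans (Proposition 5.1). Thus the noise does not make the problem trivial, and a full ratio test at every iteration is an obstacle for such methods.

The algorithm follows the central path of a barrier built from a random sample of the constraints. The other constraints are watched by randomized counters and are evaluated only when a counter calls for it. This is cheap unless the terms $a_{ij}d_j$ of a step $d$ largely cancel in many nearly active constraints at once. Such cancellation is a quantitative form of rank degeneracy, and we show that the perturbation removes it.

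Several ingredients are borrowed. Sampling of constraints goes back to Clarkson [Cla95], and the short-step analysis to Renegar [Ren88]. Refreshing a slack only when it has changed appreciably is central to [CLS21, BLSS20]. The counters are related to randomized distributed counting [HYZ12]. They are also related to the entry sampling of [CJST20], whose bounds are polynomial in $1/\varepsilon$. The comparison of nearly active with violated constraints in Lemma 3.3 follows an idea of [BH25, BBHK25].

Section 2 fixes the notation. Section 3 introduces the measure of rank degeneracy and bounds it under perturbation. The algorithm is stated and analyzed in section 4, and the lower bound is proved in section 5. Section 6 concludes.

## 2 Preliminaries

We consider the problem

$$\max\ b^Ty\quad\text{s.t.}\quad A^Ty\le c,\quad \|y\|_\infty\le R, \tag{1}$$

where $A$ is $m\times n$ with nonzero columns $a_i$, $n>m\ge2$, and $b\ne0$. Its feasible set is $F$, and $s_i(y):=c_i-a_i^Ty$. The $j$th entry of $a_i$ is $a_{ij}$. We write $z_i\le m$ for the number of nonzeros in $a_i$, and set

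$$z(Q):=\sum_{i\in Q}z_i,\qquad Z:=\sum_{i=1}^nz_i .$$

The Euclidean norm is $\|\cdot\|$, the entrywise product is $\circ$, quotients of vectors are entrywise, and $\mathbf 1$ is the vector of ones. For $y,d\in\mathbb R^m$, let

$$B(y,d):=\{i\mid s_i(y)\le|a_i^Td|\}.$$

Arithmetic operations, square roots, logarithms and random draws have unit cost. The symbol $\tilde O$ hides powers of the logarithms of $n$, $L$, and the parameters $\kappa$, $1/\sigma$, $1/\eta$ introduced below.

We use two classical results.

*Sign patterns* ([War68]; see [Alo95]). A list of $N\ge D$ real polynomials of degree at most 2 in $D$ variables has at most $(16eN/D)^D$ sign patterns in $\{-,0,+\}^N$. In particular, $4n$ such polynomials in $2m$ variables have at most $G:=(32en/m)^{2m}$ patterns, and $\ln G=O(m\ln n)$.

*Cutting planes* ([Vai96]; see [Bub15, section 2.3]). Let $C\subseteq[-R,R]^m$ be a compact convex set containing a ball of radius $\varrho$. Let $f$ be convex and vary by at most $\Omega\ge1$ on $C$. Suppose an oracle returns, for any $y$, either a hyperplane separating $y$ from $C$ or, if $y\in C$, the value and gradient of $f$. Then, for any fixed $\varepsilon_0>0$, a point $y\in C$ with $f(y)\le\min_Cf+\varepsilon_0$ is found with $O(m\ln(mR\Omega/\varrho))$ oracle calls and $O(m^3)$ further operations per call.

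## 3 Rank degeneracy under perturbation

A step $d$ changes the $i$th slack by $|a_i^Td|$. Without systematic cancellation among its terms, one would expect this change to be at least of the order of $\|a_i\circ d\|$. A direction in the kernel of $A_Q^T$, where $A_Q$ has columns $a_i$, $i\in Q$, is the opposite extreme. The following definition limits the cancellation that can occur in many nearly active constraints at once.

**Definition 3.1.** Let $\kappa\ge1$ and $\zeta\ge0$. Problem (1) is *$(\kappa,\zeta)$-nondegenerate* if, for all $y\in F$ and $d\in\mathbb R^m$,

$$z\big(\{i\mid \kappa s_i(y)<R\|a_i\|,\ \ \kappa s_i(y)\le\|a_i\circ d\|\}\big)\ \le\ 12\,z(B(y,d))+\zeta. \tag{2}$$

No particular working set is required to have full rank. The perturbation model is as follows.

**Assumption 1.** The entries of $A$ and $c$ are independent Gaussian variables, possibly of variance zero, and $\sigma\in(0,1]$. For all but at most $m^4$ indices $i$, one of the following holds, where sd denotes the standard deviation:

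(a) $\operatorname{sd}(a_{ij})\ge\sigma|\mathbb E a_{ij}|$ for all $j$;

(b) $a_i$ is deterministic and $\operatorname{sd}(c_i)\ge\sigma R\|a_i\|$.

Case (a) includes $a_{ij}=\bar a_{ij}(1+\sigma g_{ij})$, with $\bar A$ arbitrary and $g_{ij}$ standard normal. With $\sigma=1$, it also includes centered entries with arbitrary variances on an arbitrary sparsity pattern.

Inequality (2) must hold for points and directions that depend on the data. We therefore need a uniform estimate, which we obtain by the symmetrization argument of [VC71]. Let

$$\beta:=2m\ln(12nG)=O(m^2\ln n),$$

and note that $\beta\ge4m$.

**Lemma 3.2.** *Let the pairs $(a_i,c_i)$ be independent, with deterministic $z_i$. For $\theta\in\mathbb R^{2m}$, let $E_i(\theta)$ be an event determined by $(a_i,c_i)$. Suppose that, for fixed $(a_i,c_i)$, its occurrence is determined by the signs of two polynomials in $\theta$ of degree at most 2. Let $X(\theta)$ be the sum of $z_i$ over those $i$ for which $E_i(\theta)$ occurs, and let $\bar X(\theta):=\mathbb EX(\theta)$. With probability at least $1-1/(3n)$,*

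$$X(\theta)\le6\bar X(\theta)+\beta\quad\text{and}\quad\bar X(\theta)\le6X(\theta)+2\beta\qquad\forall\theta.$$

*Proof.* Let $X'$ be built from an independent copy of the data. We first show that

$$\mathbb P\big(\exists\theta:\ X'(\theta)\ge3X(\theta)+\beta\big)\le Ge^{-\beta/(2m)}=\frac1{12n}. \tag{3}$$

For each $i$, condition on the unordered pair formed by $(a_i,c_i)$ and its copy. Only $G$ values of $\theta$ then need be considered. For each of them, the contributions of the indices to $X'-3X$ are independent. Each contribution is either a nonpositive constant, or equals $z_i$ or $-3z_i$ with equal probability. Since $(e^t+e^{-3t})/2\le1$ on $[0,1/2]$, we have $\mathbb Ee^{(X'-3X)/(2m)}\le1$. Markov's inequality gives (3). The same bound holds with $X$ and $X'$ exchanged.

Now fix the original data. Suppose $X(\theta)>6\bar X(\theta)+\beta$ for some $\theta$. With probability at least $1/2$ we have $X'(\theta)\le2\bar X(\theta)$, and then $X(\theta)\ge3X'(\theta)+\beta$.

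Suppose instead $\bar X(\theta)>6X(\theta)+2\beta$. Then $\bar X(\theta)\ge8m$, and the variance of $X'(\theta)$ is at most $m\bar X(\theta)$. By Chebyshev's inequality, $X'(\theta)\ge\bar X(\theta)/2\ge3X(\theta)+\beta$ with probability at least $1/2$.

By (3), each kind of violation thus has probability at most $1/(6n)$. □

**Lemma 3.3.** *Let $s$ be Gaussian, $\rho:=(\mathbb Es^2)^{1/2}$ and $\Lambda:=9\ln n$. Then*

$$\mathbb P(\Lambda s<\rho)\le3\,\mathbb P(s<0)+1/n .$$

*Proof.* The claim is clear if $s$ is constant. Otherwise let $t:=\mathbb Es/\operatorname{sd}(s)$. If $t\le0$, then $\mathbb P(s<0)\ge1/2$ and we are done.

If $t>0$, the left side is at most $\Phi(-t+(1+t)/\Lambda)$, where $\Phi$ is the normal distribution function. The derivative of $\ln\Phi$ is decreasing, and is at most $1+t$ at $-t$. Hence, if $(1+t)^2\le\Lambda$, the left side is at most $e\,\Phi(-t)=e\,\mathbb P(s<0)$. Otherwise

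$$t-(1+t)/\Lambda\ge\sqrt\Lambda-1-1/\sqrt\Lambda\ge\sqrt\Lambda/2,$$

and the left side is at most $e^{-\Lambda/8}\le1/n$. □

**Theorem 3.4.** *Suppose Assumption 1 holds. With probability at least $1-2/n$, problem (1) is $(\kappa,\zeta)$-nondegenerate with*

$$\kappa=72\Big(\sigma^{-1}+\sqrt{2\ln(2n^3)}\Big)\ln n,\qquad\zeta=m^5+43\beta. \tag{4}$$

*Proof.* Let $\gamma:=\sigma^{-1}+\sqrt{2\ln(2n^3)}$, so that $\kappa=8\gamma\Lambda$. Define the deterministic functions

$$\rho_i(y):=(\mathbb Es_i(y)^2)^{1/2},\qquad v_i(d):=\operatorname{sd}(a_i^Td).$$

With probability at least $1-1/n$, every entry of $A$ lies within $\sqrt{2\ln(2n^3)}$ standard deviations of its mean. In that case, $\|a_i\circ d\|\le\gamma v_i(d)$ for all $d$ and all $i$ of type (a).

The $z_i$ are almost surely constant. Apply Lemma 3.2, with $\theta=(y,d)$, to the three families of events

$$s_i(y)<0,\qquad\Lambda s_i(y)<\rho_i(y),\qquad s_i(y)\le|a_i^Td|,$$

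and call the resulting sums $X_1,X_2,X_3$. The second event is determined by the signs of $s_i$ and $\Lambda^2s_i^2-\rho_i^2$, and the third by those of $s_i\pm a_i^Td$. With probability at least $1-1/n$, all three conclusions hold. Assume this, as well as the bound on the entries, and take $y\in F$ and $d\in\mathbb R^m$.

Feasibility gives $X_1=0$, so $\bar X_1\le2\beta$. By Lemma 3.3, $\bar X_2\le6\beta+m$, and hence $X_2\le39\beta$.

Next let $J:=\{i\mid v_i(d)\ge8\rho_i(y)\}$. For a fixed pair $(y,d)$ and $i\in J$, each of the events $s_i(y)>2\rho_i(y)$ and $|a_i^Td|<2\rho_i(y)$ has probability at most $1/4$. The first bound is Markov's inequality, and the second follows from the bound on the Gaussian density. Hence

$$z(J)\le2\bar X_3\le12X_3+4\beta=12\,z(B(y,d))+4\beta .$$

Finally, let $i$ belong to the set on the left of (2). Suppose that $i$ is not one of the $m^4$ exceptions and is not counted in $X_2$. Then $\kappa s_i(y)\ge8\gamma\rho_i(y)$. If $i$ were of type (b), this would give $\kappa s_i(y)\ge R\|a_i\|$, which is excluded. So $i$ is of type (a), and $\gamma v_i(d)\ge\kappa s_i(y)\ge8\gamma\rho_i(y)$, that is, $i\in J$. The left side of (2) is therefore at most $m^5+X_2+z(J)$. □

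## 4 Proposed Algorithm

Until Theorem 4.7, the data are arbitrary and fixed, and probabilities refer to the random choices of the algorithm.

### 4.1 Standing assumption and $Q$-selection rule

**Assumption 2.** A point $y^0$ and a number $r>0$ are given such that $F$ contains every $y$ with $\|y-y^0\|_\infty\le r$.

Given an accuracy $\varepsilon>0$, let

$$L:=\ln\big(3+R/r+R\|b\|_1/\varepsilon\big). \tag{5}$$

For each constraint, the algorithm stores a *reference slack* $\hat s_i\ge0$ and two integer counters $M_i$ and $N_i$. The reference slacks are *valid at $y$* if $|s_i(y)-\hat s_i|\le\hat s_i/2$ for all $i$. From now on, "entry" means nonzero entry. Given a parameter $\lambda\ge3$, each entry has a threshold

$$h_{ij}:=\frac{\hat s_i}{\lambda\sqrt{z_i}\,|a_{ij}|}.$$

For each $j$, the thresholds $h_{ij}$ are kept in a balanced search tree. Those below a given value can then be listed in time $O(\log n)$ plus their number. To *refresh* constraint $i$ at $y$ is to set $\hat s_i:=s_i(y)$ and $M_i:=N_i:=0$, and to update its thresholds. This costs $O(z_i\log n)$.

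**Rule 4.1.** Given a trial step $d$, call the entry $(i,j)$ *large* if $h_{ij}\le\sqrt m\,|d_j|$. The working set $Q(d)$ consists of those $i$ that have a large entry and satisfy

$$\lambda^2z_i\sum_{j:\ (i,j)\text{ large}}(a_{ij}d_j)^2\ \ge\ \hat s_i^2 .$$

Only large entries are read in forming $Q(d)$. For $y\in F$, define

$$V_i(y,d):=\frac{\|a_i\circ d\|}{s_i(y)},\qquad W_i(y,d):=\frac{|a_i^Td|}{s_i(y)},$$

both being $\infty$ when $s_i(y)=0$.

**Lemma 4.1.** *Let the reference slacks be valid at $y\in F$, and let $d\in\mathbb R^m$.*

*(i) If $i\notin Q(d)$, then $s_i(y+d)\ge0$, and $|d_j|<h_{ij}$ for every entry $(i,j)$.*

*(ii) The number of large entries and $z(Q(d))$ are each at most $3\lambda^2\sum_iz_i\min\{1,mV_i(y,d)^2\}$.*

*Proof.* If $\hat s_i=0$, then $i\in Q(d)$ and $V_i=\infty$, so such indices cause no difficulty. Suppose $\hat s_i>0$, and let

$$\Sigma_i:=\sum_j(d_j/h_{ij})^2=\lambda^2z_i\|a_i\circ d\|^2/\hat s_i^2 .$$

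If $i\notin Q(d)$, the large entries contribute less than 1 to $\Sigma_i$, and every other entry contributes less than $1/m$. Thus each term is less than 1, and $\Sigma_i<2$. It follows that

$$|a_i^Td|\le\sqrt{z_i}\,\|a_i\circ d\|\le\sqrt2\,\hat s_i/\lambda\le\hat s_i/2\le s_i(y),$$

which proves (i).

Validity gives $\Sigma_i\le3\lambda^2z_iV_i^2$. Constraint $i$ has at most $\min\{z_i,m\Sigma_i\}$ large entries, and $i\in Q(d)$ implies $1\le\Sigma_i\le3\lambda^2mV_i^2$. This proves (ii). □

### 4.2 Algorithm details

Draw a multiset $S$ of $q\ge m$ indices independently, index $i$ with probability $z_i/Z$. Let

$$D_j:=\frac1Z\sum_{i=1}^n\frac{z_ia_{ij}^2}{\|a_i\|^2},\qquad\mu_j:=1+\lfloor qD_j\rfloor,$$

so that $\sum_jD_j=1$. The barrier is

$$\phi(y):=-\sum_{i\in S}\ln s_i(y)-\sum_{j=1}^m\mu_j\big(\ln(R-y_j)+\ln(R+y_j)\big).$$

The sampled columns need not span $\mathbb R^m$. The second sum adds a positive diagonal matrix to the Hessian, much like the regularization in [WTA14].

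Counting multiplicities, write $\phi=-\sum_{l=1}^\nu\ln\ell_l$, where the $\ell_l$ are affine and nonnegative on $F$, and $q\le\nu\le5q$. Where $\phi$ is finite, define the local norm $\|d\|_y:=\|\ell(y+d)/\ell(y)-\mathbf 1\|$. It satisfies

$$\|d\|_y^2\ \ge\ \sum_{i\in S}W_i(y,d)^2+\frac q{R^2}\sum_jD_jd_j^2. \tag{6}$$

For $p\in\mathbb R^m$, let $f_p(y):=\phi(y)-p^Ty$. Let $y(p)$ be its unique minimizer over $F$, that is, subject to *all* the constraints.

With $\theta:=1/(11\sqrt\nu)$, define $p^0,\dots,p^K$ as follows. Start with $p^0:=\nabla\phi(y^0)$, so that $y(p^0)=y^0$. Divide by $1+\theta$ repeatedly until $2R\|p\|_1\le1/220$. The next term is $b/(440R\|b\|_1)$. Multiply it by $1+\theta$ repeatedly until it equals $\tau b$ with $\tau\ge2\nu/\varepsilon$.

By Assumption 2, $\ell_l(y^0)\ge r\|\nabla\ell_l\|_1$, so $\|p^0\|_1\le\nu/r$. Consequently

$$K=O\big(\sqrt q\,(L+\ln q)\big),\qquad 2R\|p^k\|_1\le8\nu e^L\quad\forall k. \tag{7}$$

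**Algorithm 1: Sampled barrier with monitored slacks**

**Input:** *Problem data:* $A,b,c,R$; *initial data:* $y^0,r$; *parameters:* $\varepsilon>0$, $\kappa\ge1$.

**Step 0:** *Initialization.* Set $q:=\lceil m^2\kappa L\rceil^2$, draw $S$, and compute $p^0,\dots,p^K$. Set $\lambda:=16\ln(3n^2K)$ and $k:=0$. Refresh every constraint at $y^0$.

**Step 1:** *Step computation.* By the cutting-plane method, find a point $y^{k+1}$ that minimizes $f_{p^{k+1}}$ to within $1/220$ over

$$C^k:=\{y\in F\mid\|y-y^k\|_{y^k}\le1/4\}.$$

At a trial point $y^k+d$, the oracle first tests whether $\|d\|_{y^k}\le1/4$. If so, it tests only the constraints in $Q(d)$. Set $d^k:=y^{k+1}-y^k$.

**Step 2:** *Counter updates.* For each $j$, draw a new $U_j$ uniformly from $(0,1)$. Every entry $(i,j)$ with $i\notin Q(d^k)$ and $h_{ij}\le|d^k_j|/U_j$ *fires*: add 1 to $N_i$ and $\operatorname{sign}(a_{ij}d^k_j)$ to $M_i$.

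**Step 3:** *Refreshes.* Refresh at $y^{k+1}$ every $i$ such that $i\in Q(d^k)$, or $N_i>z_i$, or $|M_i|>\lambda\sqrt{z_i}/4$. Set $k:=k+1$. If $k<K$, go to Step 1. Otherwise return $y^K$.

In Step 3, only the counters that changed in Step 2 need to be examined.

### 4.3 Global convergence

Call iteration $k$ *sound* if $y^k\in F$, the reference slacks are valid at $y^k$, and

$$f_{p^k}(y^k)\le f_{p^k}(y(p^k))+1/220. \tag{8}$$

Iteration 0 is sound. For $y\in F$ and $x:=\ell(y)/\ell(y(p))$, optimality of $y(p)$ gives

$$p^T(y-y(p))\le\sum_l(1-x_l). \tag{9}$$

Let $u:=\|x-\mathbf 1\|$. From (9) and the inequality $t-\ln(1+t)\ge t^2/(2+2|t|)$, we get

$$f_p(y)-f_p(y(p))\ge\sum_l(x_l-1-\ln x_l)\ge\frac{u^2}{2(1+u)} .$$

Thus (8) implies

$$\|\ell(y^k)/\ell(y(p^k))-\mathbf 1\|\le1/10. \tag{10}$$

**Lemma 4.2.** *Suppose Assumption 2 holds and iteration $k<K$ is sound. Then Step 1 makes $O(m(L+\ln q))$ oracle calls, $y^{k+1}\in F$, and (8) holds for $k+1$.*

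*Proof.* The condition $\|d\|_{y^k}\le1/4$ implies $\|y^k+d\|_\infty\le R$. Together with Lemma 4.1(i), this shows that the oracle is correct.

Let $y\in F$. By (7), (9) and (10), the nonnegative numbers $\ell_l(y)/\ell_l(y^k)$ sum to at most $10\nu e^L$. Hence $\|y-y^k\|_{y^k}\le11\nu e^L$. Therefore $C^k$ contains $y^k+(F-y^k)/(44\nu e^L)$, and thus a ball of radius $r/(44\nu e^L)$. Moreover, $f_{p^{k+1}}$ varies by at most $9\nu e^L$ on $C^k$. This gives the number of calls.

It remains to show that $y(p^{k+1})\in C^k$. Write $p:=p^k$, $p':=p^{k+1}$, $x:=\ell(y(p'))/\ell(y(p))$ and $u:=\|x-\mathbf 1\|$. Adding the inequalities (9) for $p$ and for $p'$ gives

$$\frac{u^2}{1+u}\le\sum_l\frac{(x_l-1)^2}{x_l}\le(p'-p)^T(y(p')-y(p)).$$

There are three cases.

* If $p'=(1+\theta)p$, then by (9) the right side is at most $\theta\sqrt\nu\,u=u/11$, so $u\le1/10$.
* If $p=(1+\theta)p'$, exchanging the roles of $p$ and $p'$ gives $\|\mathbf 1/x-\mathbf 1\|\le1/10$, so $u\le1/9$.
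* At the switch from multiples of $p^0$ to multiples of $b$, the right side is at most $1/110$, so $u\le1/10$.

With (10), we obtain $\|y(p')-y^k\|_{y^k}\le\frac{10}9\left(\frac19+\frac1{10}\right)<\frac14$. □

We turn to the counters. For $\hat s_i>0$, let $\delta_i:=\hat s_i/(\lambda\sqrt{z_i})$. Say that the counters *fail* in iteration $k$ if, at the end of Step 2, some $i\notin Q(d^k)$ has

$$N_i\le z_i\quad\text{and}\quad\big|\delta_iM_i-(\hat s_i-s_i(y^{k+1}))\big|>\hat s_i/8. \tag{11}$$

**Lemma 4.3.** *Suppose Assumption 2 holds. If iteration $k<K$ is sound and the counters do not fail in it, then iteration $k+1$ is sound. With probability at least $1-1/n$, the counters never fail.*

*Proof.* A constraint that is not refreshed in Step 3 has $N_i\le z_i$ and $\delta_i|M_i|\le\hat s_i/4$. In the absence of failure, it therefore has $|\hat s_i-s_i(y^{k+1})|\le3\hat s_i/8$. Together with Lemma 4.2, this proves the first claim.

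For the second claim, stop the algorithm at the first failure. Fix $i$, and consider the period from one refresh of $i$ to the next. Reveal the $U_j$ one at a time.

In an iteration with $i\notin Q(d^k)$, entry $(i,j)$ fires with conditional probability $\pi:=|d^k_j|/h_{ij}$, which is less than 1 by Lemma 4.1(i). Let $\chi$ be the indicator of firing and $\omega:=\operatorname{sign}(a_{ij}d^k_j)$. Both $\pi$ and $\omega$ are determined before $U_j$ is drawn. Let $Y$ be the running sum of the terms $\omega(\chi-\pi)$ over the period. Since $\delta_i\omega\pi=a_{ij}d_j^k$, the expression inside the absolute value in (11) equals $\delta_iY$.

For $|t|\le1/2$ we have $e^{t-t^2}\le1+t$. Hence, for $|\alpha|\le1/2$,

$$\mathbb E\big[e^{\alpha\omega\chi-\alpha^2\chi}\mid\text{past}\big]\le1+\alpha\omega\pi\le e^{\alpha\omega\pi}.$$

So $\exp(\alpha Y-\alpha^2N_i)$ is a nonnegative supermartingale with initial value 1. If (11) occurs, it exceeds $e^{\lambda/16-1/4}$ for one of the two values $\alpha=\pm1/(2\sqrt{z_i})$. By the maximal inequality, this has probability at most $3e^{-\lambda/16}=1/(n^2K)$. There are at most $nK$ choices of $i$ and of the start of the period. □

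**Theorem 4.4.** *Suppose Assumption 2 holds. If the counters never fail, then $y^K\in F$ and $b^Ty^K\ge\max_Fb^Ty-\varepsilon$.*

*Proof.* By Lemma 4.3, iteration $K$ is sound. Write $p:=p^K=\tau b$. By (9), $\tau b^T(y-y(p))\le\nu$ for all $y\in F$. By (8) and (10),

$$\tau b^T(y(p)-y^K)\le\frac1{220}+\sum_l\ln\frac{\ell_l(y^K)}{\ell_l(y(p))}\le\frac1{220}+\frac{\sqrt\nu}{10}\le\nu .$$

The optimality gap is thus at most $2\nu/\tau\le\varepsilon$. □

Nondegeneracy has not been used so far. It affects only the cost.

### 4.4 Operation count

The next lemma shows that a step which is short for the sample is short for almost all constraints, even when cancellation is disregarded. Let $\xi:=\zeta+(Z/q)\,m\ln n$.

**Lemma 4.5.** *Suppose problem (1) is $(\kappa,\zeta)$-nondegenerate. With probability at least $1-1/n$ over $S$, the following bounds hold for all $y\in F$ with $\phi(y)<\infty$ and all $d$ with $\|d\|_y\le1$:*

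$$\sum_iz_i\min\{1,W_i(y,d)\}+\sum_iz_i\min\{1,V_i(y,d)\}=O\Big(\frac{\kappa Z}{\sqrt q}+\xi\Big), \tag{12}$$

$$\sum_iz_i\min\{1,mV_i(y,d)^2\}=O\Big(\frac{m\kappa^2Z\ln q}q+\xi\Big). \tag{13}$$

*Proof.* There are at most $G$ distinct sets $B=B(y,d)$. For each, the number $|S\cap B|$ of draws that fall in $B$ is binomial with mean $qz(B)/Z$. By Chernoff's bound, it is less than half its mean with probability at most $e^{-qz(B)/(8Z)}$. Hence, with probability at least $1-1/n$, all these sets satisfy

$$z(B)\le\frac Zq\big(2|S\cap B|+8\ln(nG)\big).$$

Assume this, and let $t>0$. We have $\{i\mid W_i\ge t\}=B(y,d/t)$, and by (6) at most $t^{-2}$ draws fall in this set. Therefore

$$z(\{i\mid W_i\ge t\})=O\big(Z/(qt^2)+\xi\big). \tag{14}$$

Now split the indices with $V_i\ge t$ into two groups. For those with $\kappa s_i(y)<R\|a_i\|$, apply (2) to the direction $\kappa d/t$. Their $z_i$ sum to at most $12z(\{i\mid W_i\ge t/\kappa\})+\zeta$.

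The other indices satisfy $\|a_i\circ d\|\ge tR\|a_i\|/\kappa$. By (6), their $z_i$ sum to at most

$$\frac{\kappa^2}{t^2R^2}\sum_iz_i\frac{\|a_i\circ d\|^2}{\|a_i\|^2}=\frac{\kappa^2Z}{t^2R^2}\sum_jD_jd_j^2\le\frac{\kappa^2Z}{qt^2}.$$

With (14), this gives

$$z(\{i\mid V_i\ge t\})=O\big(\kappa^2Z/(qt^2)+\xi\big). \tag{15}$$

To obtain (12), integrate (14) and (15) over $t\in(0,1)$, using the trivial bound $Z$ for $t<\kappa/\sqrt q$. The left side of (13) equals $\int_0^1z(\{i\mid V_i\ge\sqrt{t/m}\})\,dt$. Here use the bound $Z$ for $t<1/q$, and (15) otherwise. □

**Theorem 4.6.** *Suppose Assumption 2 holds and problem (1) is $(\kappa,\zeta)$-nondegenerate. With probability at least $1-3/n$, Algorithm 1 returns a feasible $\varepsilon$-optimal point after*

$$\tilde O\big(\kappa ZL+m^8\kappa^3L^5+m^3\kappa L^3\zeta\big)$$

*operations.*

*Proof.* Assume that $S$ is as in Lemma 4.5. We bound the work done before any failure of the counters. Step 0 costs $\tilde O(Z+qm+Km)$.

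*Step 1.* Testing the local norm and evaluating $f_{p^{k+1}}$ and its gradient cost $O(qm)$. This dominates the $O(m^3)$ overhead of an oracle call. By Lemma 4.1(ii) and (13), forming and testing $Q(d)$ costs $\tilde O(m+m\kappa^2Z/q+\zeta)$. There are $\tilde O(mL)$ calls. Since $\sqrt q\ge m^2\kappa L$, one execution of Step 1 costs

$$\tilde O\big(\kappa Z/\sqrt q+mL(qm+\zeta)\big). \tag{16}$$

This bound also covers forming $Q(d^k)$, skipping its entries in Step 2, and refreshing its members in Step 3.

*Firings.* Let $\Gamma_k\le Z$ be the number of firings in iteration $k$, and let $\bar\Gamma_k$ be its conditional mean before Step 2. The contribution of $i\notin Q(d^k)$ to $\bar\Gamma_k$ is at most $z_i$. By the Cauchy–Schwarz inequality and validity, it also satisfies

$$\sum_j\frac{|d_j^k|}{h_{ij}}\le\frac{\lambda z_i\|a_i\circ d^k\|}{\hat s_i}\le\frac32\lambda z_iV_i(y^k,d^k).$$

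By (12), $\bar\Gamma_k=\tilde O(\kappa Z/\sqrt q+\xi)$, which is within (16).

Since $e^t\le1+2t$ on $[0,1]$, the process $\exp\big(\sum_k(\Gamma_k-2\bar\Gamma_k)/Z\big)$ is a supermartingale. Thus, with probability at least $1-1/n$,

$$\sum_k\Gamma_k\le2\sum_k\bar\Gamma_k+Z\ln n .$$

*Other refreshes.* A refresh with $N_i>z_i$ is charged to the firings counted by $N_i$. Every remaining refresh has $N_i\le z_i$ and $\delta_i|M_i|>\hat s_i/4$. As (11) does not hold, the slack has moved by more than $\hat s_i/8$ since the previous refresh. Throughout that period $s_i(y^k)\le3\hat s_i/2$. Hence the numbers $\min\{1,W_i(y^k,d^k)\}$ sum to at least $1/12$ over the period. By (12), all these refreshes together cost $\tilde O(K(\kappa Z/\sqrt q+\xi))$.

The total is therefore $\tilde O(Z)$ plus $K=\tilde O(\sqrt q\,L)$ times (16). Substituting $q=\lceil m^2\kappa L\rceil^2$ gives the stated bound. Lemma 4.3 and Theorem 4.4 complete the proof. □

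Combining Theorems 3.4 and 4.6 gives the main result.

**Theorem 4.7.** *Suppose Assumptions 1 and 2 hold, where $b$, $y^0$ and $r$ may depend on the perturbed data. With probability at least $1-5/n$, Algorithm 1, with $\kappa$ given by (4), returns a feasible $\varepsilon$-optimal point of the perturbed problem after*

$$\tilde O\big(ZL/\sigma+m^8L^5/\sigma^3\big)$$

*operations.*

### 4.5 Extension to unperturbed problems

When the variables are nonnegative, the algorithm can supply the noise itself, in such a way that the feasible set only grows.

**Corollary 4.8.** *Let the data of (1) be arbitrary, with $y\ge0$ among the constraints. Suppose Assumption 2 holds, and let $\eta\in(0,1/2]$. With probability at least $1-6/n$, in $\tilde O(ZL/\eta+m^8L^5/\eta^3)$ operations, one finds $y\in[0,R]^m$ such that*

$$b^Ty\ge\max_{w\in F}b^Tw-\varepsilon,\qquad a_i^Ty\le c_i+\eta\sum_j|a_{ij}|y_j\quad\forall i .$$

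*Proof.* Let $t:=\sqrt{2\ln(2n^3)}$. Leave the $m$ sign constraints unchanged, and replace every other entry by

$$a'_{ij}:=a_{ij}-\tfrac\eta2|a_{ij}|\,(1+g_{ij}/t),$$

with independent standard normal $g_{ij}$. Assumption 1 holds with $\sigma=\eta/(4t)$. With probability at least $1-1/n$, all entries satisfy $a_{ij}-\eta|a_{ij}|\le a'_{ij}\le a_{ij}$. The new feasible set then contains $F$, so Assumption 2 persists. Every point of that set satisfies the relaxed inequalities in the statement. Now apply Theorem 4.7. □

Leading terms $Z/\eta$ and $Z/\eta^2$, without an additive polynomial, are known for packing problems [AO19] and for mixed packing and covering problems [You14], respectively. Corollary 4.8 allows coefficients of both signs within a constraint.

## 5 A lower bound for methods that scan the constraints

A *scanning algorithm* reads the constraints in a fixed order, in repeated scans. It may compute freely, but retains only a limited number of bits from one constraint to the next. This is a natural model for a method that keeps a small working set and performs a full ratio test at each iteration.

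Communication lower bounds for linear programs in this model appear in [GM08, AKZ19]. We need one that survives perturbation, and use the following result of Nisan and Wigderson [NW93]. Two players hold maps $\psi_0$ and $\psi_1$ of $\{1,\dots,P\}$ into itself. Let $w_0:=1$ and $w_t:=\psi_{t\bmod2}(w_{t-1})$. Any randomized protocol with at most $T-2$ messages that finds the parity of $w_T$ with probability $2/3$ exchanges $\Omega(P/T^2-T\log P)$ bits.

**Proposition 5.1.** *Fix a positive integer $C$, and let $\sigma\in(0,1]$. For large $m$, there is a family of problems (1), with $n=m^{O(1)}$, $R=1$ and $c=\mathbf 1$, that has the following property. Multiply each coefficient of $A$ by an independent factor $1+\sigma g_{ij}$, with $g_{ij}$ standard normal. Suppose a randomized scanning algorithm with $m^C$ bits of memory returns a feasible 1-optimal point with probability at least $0.9$, for each member of the family. Then it makes $\Omega((m/\log m)^{1/3})$ scans.*

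*Proof.* Let $P:=m^{C+3}$, $T:=\lfloor c_0(m/\ln m)^{1/3}\rfloor$, $m':=\lfloor m/(T+1)\rfloor$ and $\alpha:=2T+4$. Taking the constant $c_0$ small makes $m'/(\alpha^2\ln m)$ as large as we wish. A random choice then provides unit vectors $u_1,\dots,u_P\in\{\pm1/\sqrt{m'}\}^{m'}$ whose pairwise inner products are at most $1/(4\alpha)$ in absolute value.

Use blocks of variables $y_0,\dots,y_T\in\mathbb R^{m'}$. Maximize $u_1^Ty_0$ subject to $m^4$ copies of each of the constraints

$$u_w^Ty_{t-1}-u_{\psi_{t\bmod2}(w)}^Ty_t\le1\quad(1\le t\le T,\ 1\le w\le P),\qquad u_w^Ty_T\le1\quad(w\text{ odd}).$$

Suppose $w_T$ is even. The point $y_t:=\alpha u_{w_t}$ lies in the cube, and makes every unperturbed left side at most $1/2$. The noise in each left side has standard deviation at most $\alpha\sqrt{2/m'}$. With probability $1-o(1)$, the point is therefore feasible, and the optimal value is at least $2T+4$.

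Suppose $w_T$ is odd. Take the $T+1$ constraints along $w_0,\dots,w_T$, average the copies of each, and add. This gives the valid inequality $u_1^Ty_0+v^Ty\le T+1$, where the noise vector $v$ has $\mathbb E\|v\|_1\le2/m$. With probability $1-o(1)$, the optimal value is at most $T+2$.

Thus the output reveals the parity of $w_T$. Order the constraints so that those involving $\psi_1$ come first. Each player can generate and perturb their own part, and the two can simulate a scan with two messages of $m^C$ bits. With at most $(T-2)/2$ scans, they would exchange at most $Tm^C=o(P/T^2)$ bits, a contradiction. □

With probability $1-o(1)$, these problems satisfy Assumption 2 with $y^0=0$ and $L=O(\log m)$. For constant $\sigma$, Algorithm 1 solves them at the cost of polylogarithmically many scans, because it reaches individual entries directly.

## 6 Concluding Remarks

We proposed a constraint-reduced algorithm that needs no full ratio test. Apart from logarithmic factors and a term independent of the number of constraints, its cost is the number of nonzeros times a measure $\kappa$ of rank degeneracy. Zero-preserving Gaussian perturbations of relative size $\sigma$ give $\kappa=\tilde O(1/\sigma)$ for every sparsity pattern.

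The result is asymptotic. The additive polynomial has high degree, and we have made no numerical tests. The bound applies to Algorithm 1, which computes only $y$, and not to the primal-dual algorithms of [WTA14]. We also do not obtain input-sparsity time at high accuracy for arbitrary unperturbed problems: Corollary 4.8 has a factor $1/\eta$ where one would want $\log(1/\eta)$.
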